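# Single-Pass Training Is Optimal: Optimization Error versus Uniform Stability in Nonconvex Expected Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex models such as matrix factorizations are trained by revisiting the same examples many times, often with reweighting intended to balance optimization error against generalization error. This paper determines, up to logarithmic factors, the best balance available to any algorithm under the standard assumptions of smooth nonconvex stochastic optimization. An algorithm that finds an $\epsilon$-stationary point from $n$ examples has uniform stability $\tilde\Omega(\epsilon^{-4}/n)$ under bounded gradient variance, and $\tilde\Omega(\epsilon^{-3}/n)$ under mean-squared smoothness. One pass over a random subsample attains both bounds. The lower bounds allow full knowledge of each training loss and unlimited computation. Consequently, the dimension-free *sample* complexity of finding a stationary point is $\tilde\Theta(\epsilon^{-4})$ and $\tilde\Theta(\epsilon^{-3})$, respectively. These rates were known to be optimal for the number of gradient queries. We show that reusing examples cannot improve them.

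## Introduction

The expected risk of a learned model can be controlled by two quantities: how well the algorithm optimizes, and how little its output depends on any one example (Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016). Li et al. (2017) made this a design principle for recommender systems. Their method, ERMMA, runs stochastic gradient descent (SGD) for many epochs and shrinks a random part of the updates, seeking a better tradeoff than discarding examples would give. Their analysis assumes convexity, while the factorized objective they train is nonconvex. This raises the question of how much any such scheme can gain without convexity.

The natural baseline discards all but a random subsample and makes one pass over it. Lower bounds for nonconvex stochastic optimization (Arjevani et al. 2023) do not show that this baseline is optimal. They charge for every gradient evaluation, so they leave open that many passes over few examples could do better. For convex objectives, sample complexity can in fact be polynomially smaller than query complexity (Foster et al. 2019). For nonconvex objectives, the best sample lower bound of which we are aware is the order $\epsilon^{-2}$ inherited from the convex case.

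This paper proves that the baseline is optimal up to logarithms, in both stability and sample size. We first construct a feasibility problem in which every stage uses up a training example, after which that example is nearly useless. We then turn exponentially accurate solutions of this problem into the only approximate stationary points of a smooth risk. The used examples can be recognized from the output by smooth test losses, which forces instability. The hard losses are general smooth functions, not matrix factorizations. For matrix approximation, the result says that a polynomial improvement must exploit structure beyond smoothness and bounded variance.

## Problem Formulation

This section defines the problem classes and uniform stability, and then records the baseline. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Vector norms are Euclidean, and linear and multilinear maps carry operator norms.

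### Expected Risk and Stationarity

We identify an example with its differentiable loss $f:\mathbb R^d\to\mathbb R$. A distribution $\mathcal D$ has expected risk $R=\mathbb E_{f\sim\mathcal D}f$, with $\nabla R=\mathbb E\nabla f$. A sample $S=(f_1,\dots,f_n)$ has empirical risk $R_S=\frac1n\sum_i f_i$.

Fix $\Delta,\beta,\sigma>0$. The *bounded-variance* class $\mathcal C_1$ consists of the distributions for which $R$ is $\beta$-smooth (its gradient is $\beta$-Lipschitz) and
$$R(0)-\inf R\le\Delta,\qquad \sup_w\mathbb E\|\nabla f(w)-\nabla R(w)\|^2\le\sigma^2 .$$
The *mean-squared smooth* class $\mathcal C_2\subset\mathcal C_1$ also requires
$$\mathbb E\|\nabla f(w)-\nabla f(w')\|^2\le\beta^2\|w-w'\|^2 .$$

An algorithm $A$ is any measurable randomized map from samples to $\mathbb R^d$. It sees each $f_i$ in its entirety. It is *$\epsilon$-accurate* on $\mathcal C_k$ if, for every $\mathcal D\in\mathcal C_k$,
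$$\Pr_{S\sim\mathcal D^n,A}\big(\|\nabla R(A(S))\|\le\epsilon\big)\ge\tfrac12 .$$

### Uniform Stability

**Definition 1.** A *test loss* is a $\beta$-smooth function $\psi:\mathbb R^d\to[0,\Delta]$. The uniform stability of $A$ is
$$\epsilon_{stab}=\sup_{S,S',\psi}\mathbb E_A\big[\psi(A(S))-\psi(A(S'))\big],$$
where $S$ and $S'$ differ in one example.

This is the definition of Hardt, Recht, and Singer (2016), with test examples restricted to bounded smooth losses. Each test loss is a legitimate example, since the point mass on it belongs to $\mathcal C_2$. The restriction only strengthens a lower bound.

### Single-Pass Training

Put
$$m_1=\frac{\Delta\beta\sigma^2}{\epsilon^4},\qquad m_2=\frac{\Delta\beta\sigma}{\epsilon^3}.$$

**Theorem 1.** (Ghadimi and Lan 2013; Fang et al. 2018) *Let $\epsilon\le\min\{\sigma,\Delta\beta/\sigma\}$. In every dimension, one pass over $Cm_k$ independent examples from $\mathcal D\in\mathcal C_k$ yields $w$ with $\mathbb E\|\nabla R(w)\|\le\epsilon/2$. The method is SGD for $k=1$ and SPIDER for $k=2$.*

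When $n\ge Cm_k$, run this method on $Cm_k$ randomly chosen positions of $S$. A given position is used with probability at most $Cm_k/n$. The resulting algorithm is $\epsilon$-accurate and satisfies
$$\epsilon_{stab}\le C\Delta m_k/n. \tag{1}$$

## Optimality of Single-Pass Training

This section shows that Equation 1 cannot be improved beyond logarithms.

**Theorem 2.** *Let $k\in\{1,2\}$, $n\ge3$ and $\ell=\log(n+\Delta\beta/\epsilon^2)$. Assume*
$$\epsilon\le c\,\ell^{-3}\min\{\sigma,\Delta\beta/\sigma\}. \tag{2}$$
*There is a finite dimension $d$ in which every algorithm that is $\epsilon$-accurate on $\mathcal C_k$ with $n$ examples satisfies*
$$\epsilon_{stab}\ge\frac{c\,\Delta m_k}{n\,\ell^{7}}. \tag{3}$$

**Corollary 1.** *Fix $\Delta,\beta,\sigma$. For every sufficiently small $\epsilon$, there is a dimension in which $\epsilon$-accuracy on $\mathcal C_k$ requires at least $c\,m_k/\log^7m_k$ examples.*

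*Proof.* Take $n=\lfloor c'm_k/\log^7m_k\rfloor$ with $c'$ small. Equation 2 holds for small $\epsilon$, and Equation 3 gives the impossible conclusion $\epsilon_{stab}>\Delta$. Algorithms using fewer examples are special cases. □

**Remark 1.** Theorem 2 covers any number of epochs, any rule for shrinking steps or weighting examples, any regularizer, and global minimization of the empirical risk.

### A Feasibility Problem That Uses Up Its Examples

Fix integers $J\ge1$ and $H\ge100(n+J)$, and put
$$K=H^{12},\qquad T=28J\log H .$$
A further integer $D$ controls the dimension. We write $o(1)$ for quantities that vanish as $D\to\infty$ with the other parameters fixed, uniformly over points and algorithms.

**Spaces.** For $t=1,\dots,J$, define recursively
$$E_t=\bigotimes_{j<t}(E_j\oplus\mathbb R^{D_j+1})^{\otimes H^{10(t-j)}},\qquad Q_t=\bigotimes_{j<t}(\mathbb R^2)^{\otimes H^{4(t-j)}},$$
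and $D_t=D\dim(E_t\otimes Q_t)$. Empty products are $\mathbb R$. The domain is
$$\Omega=\{x=(x_1,\dots,x_J):x_t\in\mathbb R^{D_t},\ \|x_t\|\le K^{-t}\}.$$
It is a compact convex subset of the unit ball. For $x\in\Omega$, let $u_t=K^tx_t$ and define unit vectors
$$\pi_t=\tfrac1{\sqrt2}\Big(\xi_t,\ \tfrac{u_t}2,\ \sqrt{1-\|u_t\|^2/4}\Big),\qquad \xi_t=\bigotimes_{j<t}\pi_j^{\otimes H^{10(t-j)}}\in E_t,$$
with $\xi_1=1$. Thus $u_t$ is the answer at stage $t$, and $\xi_t$ encodes the earlier answers.

**Constraints.** An example is a tuple $z=(B_1,\dots,B_J)$ of linear maps $B_t:E_t\to\mathbb R^{D_t}$. Write $\bar B_t=B_t/\max\{1,\|B_t\|\}$ and
$$s_{z,t}(x)=\langle u_t,\bar B_t\xi_t\rangle,\qquad r_{z,t}(x)=K^{-t}\big(\tfrac14-s_{z,t}(x)\big),\qquad v_z(x)=\|r_z(x)^+\|.$$
Here $r^+$ is the coordinatewise positive part. So $v_z$ measures the violation of the constraints $s_{z,t}\ge1/4$.

**Recording the scores.** We next define a linear isometry $W_{z,t}:E_t\to E_t\otimes Q_t$ that depends only on $B_1,\dots,B_{t-1}$. On $E_j\oplus\mathbb R^{D_j}\oplus\mathbb R$, consider the symmetric operator
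$$(e,u,\tau)\mapsto(\bar B_j^\top u,\bar B_je,0).$$
Its norm is at most one, and its quadratic form at $\pi_j$ equals $s_{z,j}/2$. Let $O_j$ be the average of its actions on the $H^{10(t-j)}$ corresponding factors of $E_t$. The centered actions on different factors send $\xi_t$ to orthogonal vectors, so
$$\|(O_j-s_{z,j}/2)\xi_t\|\le H^{-5(t-j)}. \tag{4}$$
The map $e\mapsto(\cos(O_j)e,\sin(O_j)e)$ is an isometry from $E_t$ to $E_t\otimes\mathbb R^2$. Define $W_{z,t}$ by applying it to the $E_t$ factor $H^{4(t-j)}$ times, for each $j<t$. For $s\in[-1,1]^J$, put
$$\chi_t(s)=\bigotimes_{j<t}\big(\cos\tfrac{s_j}2,\sin\tfrac{s_j}2\big)^{\otimes H^{4(t-j)}}\in Q_t .$$

**Lemma 1.** *For every $z$, the map $r_z$ is 2-Lipschitz on $\Omega$, $\|r_z\|\le1$, and $v_z^2$ is 9-smooth. For every $x\in\Omega$ and unit vector $\chi\in Q_t$,*
$$\|W_{z,t}\xi_t-\xi_t\otimes\chi_t(s_z)\|\le2/H, \tag{5}$$
$$\|W_{z,t}^\top(\xi_t\otimes\chi)-\langle\chi,\chi_t(s_z)\rangle\xi_t\|\le2/H. \tag{6}$$

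*Proof.* Say that a unit-vector-valued map has speed at most $\lambda$ if its first two derivatives are bounded by $\lambda$ and $\lambda^2$. Speed bounds add under tensor products. By induction, $\pi_j$ has speed at most $K^j$ as a function of $x$, and $\xi_t$ has speed at most
$$\sum_{j<t}H^{10(t-j)}K^j\le K^t/H.$$
Since $r_{z,t}=K^{-t}/4-\langle x_t,\bar B_t\xi_t\rangle$, every direction $\vartheta$ satisfies
$$|\langle\nabla r_{z,t},\vartheta\rangle+\langle\bar B_t\xi_t,\vartheta_t\rangle|\le\|\vartheta\|/H. \tag{7}$$
Hence the Jacobian of $r_z$ has norm at most $1+\sqrt J/H\le2$. Also $|r_{z,t}|\le2K^{-t}$ and $\|\nabla^2r_{z,t}\|\le3K^t/H$. Differentiating $\nabla v_z^2=2\sum_tr_{z,t}^+\nabla r_{z,t}$ along segments gives smoothness at most $8+12J/H\le9$.

By Equation 4 and the spectral theorem, one application of the $j$-th isometry sends $\xi_t$ to within $H^{-5(t-j)}$ of $\xi_t\otimes(\cos\frac{s_{z,j}}2,\sin\frac{s_{z,j}}2)$. These errors sum to at most $\sum_{j<t}H^{-(t-j)}\le2/H$, proving Equation 5.

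The operators $O_j$ commute, because they act on different factors. The components of $W_{z,t}$ in the standard basis of $Q_t$ are therefore symmetric. Thus $W_{z,t}^\top(\xi_t\otimes\chi)=(I\otimes\chi^\top)W_{z,t}\xi_t$, and Equation 6 follows. □

**The distribution.** Draw hidden matrices $G_t:E_t\otimes Q_t\to\mathbb R^{D_t}$ with independent $\mathcal N(0,1/(4D_t))$ entries. Given $G=(G_t)$, generate an example recursively by
$$B_t=G_tW_{z,t}+N_t, \tag{8}$$
where $N_t$ has fresh independent entries of the same variance. Define the population quantities
$$\mu_t(x)=\mathbb E_z\bar B_t\xi_t,\quad s_t=\langle u_t,\mu_t\rangle,\quad r=\mathbb E_zr_z,\quad v=\|r^+\|,\quad \zeta_t=\xi_t\otimes\chi_t(s).$$
The idea is that stage $t$ requires information about $G_t\zeta_t$. By Equation 6, an example supplies it only if its earlier scores agree with those of the population.

Call $G$ *good* if all singular values of all $G_t$ lie within $D^{-1/4}$ of $1/2$. The singular values of a tall $a\times b$ standard Gaussian matrix lie within $\sqrt b+\tau$ of $\sqrt a$, except with probability $2e^{-\tau^2/2}$ (Davidson and Szarek 2001). So $G$ is good with probability $1-o(1)$. For good $G$, the same bound gives $\|N_t\|\le1$ with probability $1-o(1)$, and $\mathbb E_z\|B_t-\bar B_t\|=o(1)$.

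**Lemma 2.** *The following hold uniformly over good $G$ and $x\in\Omega$, for large $D$. First, $\|\mu_t-G_t\zeta_t\|\le2/H$. Second, there is $\vartheta$ with $x+\vartheta\in\Omega$ and $\|\vartheta\|\le v(x)$ such that, with probability $1-o(1)$ over $z$,*
$$\|r_z(x)-r(x)\|=o(1),\qquad \langle\nabla v_z^2(x),\vartheta\rangle\le-v(x)^2/6+o(1). \tag{9}$$

*Proof.* The map $B\mapsto\bar B$ is 2-Lipschitz, and $\|e^{iO}-e^{iO'}\|\le\|O-O'\|$ for symmetric $O,O'$. By induction in Equation 8, $\bar B_t$ is Lipschitz in $(N_1,\dots,N_t)$, with a constant depending only on $H$ and $J$. The Gaussian Poincaré inequality then gives
$$\operatorname{Var}_z\langle e,\bar B_t\xi_t\rangle=o(1)\quad\text{for each fixed }e\text{ with }\|e\|\le1. \tag{10}$$
In particular, $s_z-s\to0$ in probability, which gives the first part of Equation 9. Equation 5 now yields $\|\mathbb E_zW_{z,t}\xi_t-\zeta_t\|\le2/H+o(1)$. Since $\mu_t=G_t\mathbb E_zW_{z,t}\xi_t+o(1)$, the first assertion follows. It also implies $\|\mu_t\|\ge0.45$.

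Take
$$\vartheta_t=\tfrac12r_t^+\big(\mu_t/\|\mu_t\|-u_t\big).$$
This replaces $u_t$ by a convex combination of itself and a unit vector, so $x+\vartheta\in\Omega$. Moreover $\|\vartheta\|\le v$ and $\langle\mu_t,\vartheta_t\rangle\ge r_t^+/10$. Equations 7 and 10 give, with probability $1-o(1)$,
$$\langle\nabla v_z^2,\vartheta\rangle\le-v^2/5+2\sqrt J\,v^2/H+o(1).$$
This proves the second part of Equation 9. □

Lemma 2 concerns an example independent of $x$. Training examples behave differently.

**Lemma 3.** *Let $G$ be drawn as above, and let any algorithm output $x\in\Omega$ from at most $n$ examples $z_i$, independent given $G$. With probability $1-o(1)$, the following implication holds: if $v(x)\le e^{-T/2}$, then at least $J$ indices satisfy*
$$\|r_{z_i}(x)-r(x)\|\ge e^{-T/2}.$$

*Proof.* Use the index $i$ in place of $z_i$. For $t\le J+1$, define $d_{i,t}\ge0$ by
$$d_{i,t}^2=\sum_{j<t}H^{4(t-j)}(s_{i,j}-s_j)^2 .$$
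Then
$$d_{i,t+1}^2=H^4\big(d_{i,t}^2+(s_{i,t}-s_t)^2\big). \tag{11}$$
Call example $i$ *spent* at stage $t$ if $d_{i,t}\ge H$. Spent examples remain spent. We show that every stage spends a new one.

Fix $t$, and abbreviate $W_{i,t},B_{i,t},N_{i,t}$ to $W_i,B_i,N_i$. The joint density of $G$ and the examples is proportional to the product, over stages, of
$$\exp\Big(-2D_t\Big[\|G_t\|_F^2+\sum_i\|B_i-G_tW_i\|_F^2\Big]\Big).$$
Each $W_i$ is a function of the observed example alone. Hence, given all the examples, the matrices $G_1,\dots,G_J$ are independent Gaussians. With $P=I+\sum_iW_iW_i^\top$, the conditional mean of $G_t$ is $(\sum_iB_iW_i^\top)P^{-1}$. Its rows are independent, with covariance $P^{-1}/(4D_t)$.

Condition also on the algorithm's randomness and on $G_1,\dots,G_{t-1}$. This fixes $u_t$ and $\zeta_t$ without changing the law of $G_t$. Therefore
$$\Big\langle u_t,\Big(G_tP-\sum_iB_iW_i^\top\Big)\zeta_t\Big\rangle$$
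is a centered Gaussian of variance at most $(n+1)/(4D)$. Substituting Equation 8 shows that, with probability $1-o(1)$,
$$\langle u_t,G_t\zeta_t\rangle=\sum_i\langle u_t,N_iW_i^\top\zeta_t\rangle+o(1). \tag{12}$$
Work on the event that $G$ is good and that, at every stage, Equation 12 holds, $\|N_i\|\le1$, and $\|B_i-\bar B_i\|=o(1)$.

Suppose $v(x)\le e^{-T/2}=H^{-14J}$. Then $s_t\ge1/4-K^tv(x)\ge1/5$. Put $\kappa_i=\langle\chi_t(s_i),\chi_t(s)\rangle$. This is a product of cosines of angles in $[-1,1]$, so
$$\max\{0,1-d_{i,t}^2/8\}\le\kappa_i\le e^{-d_{i,t}^2/8}. \tag{13}$$
Equations 6 and 12, with Lemma 2, give
$$\sum_i\kappa_i\langle u_t,N_i\xi_t\rangle\ge\frac15-\frac{2(n+1)}H-o(1)\ge\frac16 .$$
For some $i$, both $\kappa_i$ and $\langle u_t,N_i\xi_t\rangle$ are therefore at least $1/(6n)\ge16/H$. By Equation 13, this example is not yet spent.

If $d_{i,t}\ge1/H$, it is spent at stage $t+1$ by Equation 11. Otherwise, Equations 5 and 13 give $\|W_i\xi_t-\zeta_t\|\le3/H$, and hence
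$$s_{i,t}=\langle u_t,G_tW_i\xi_t\rangle+\langle u_t,N_i\xi_t\rangle+o(1)\ge s_t-\frac5H+\frac{16}H-o(1).$$
Again it is spent at stage $t+1$.

Thus at least $J$ examples are spent at stage $J+1$. Each has $|s_{i,j}-s_j|\ge H^{-2J}$ for some $j$, so $\|r_{z_i}-r\|\ge K^{-J}H^{-2J}=e^{-T/2}$. □

### Optimization Error Analysis

We now construct losses whose approximate stationary points solve the feasibility problem. A scalar $b$ sets the resolution $e^{-b}$ at which $x$ is represented, and the loss rewards increasing $b$. Here $\ell$ may be any number with $\log T\le\ell\le T$, and $T$ exceeds a large absolute constant.

**Lemma 4.** *There is a $C^2$ map $(b,x)\mapsto\Phi_b(x)$ from $(-\infty,T]\times\Omega$ to a finite-dimensional Euclidean space, with $\Phi_b(0)=0$ and*
$$\begin{gathered}\|\partial_b\Phi\|\le C\min\{\sqrt\ell,e^b\},\qquad\|\partial_b^2\Phi\|\le C,\\ \|\partial_x\Phi\|+\|\partial_b\partial_x\Phi\|\le Ce^b,\qquad\|\partial_x^2\Phi\|\le Ce^{2b}.\end{gathered} \tag{14}$$
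*For $|b|\le T$, every chord $\Gamma=\Phi_b(x)-\Phi_b(x')$ satisfies*
$$\|\Gamma\|\ge c\log(1+e^b\|x-x'\|), \tag{15}$$
$$\langle\Gamma,\partial_b\Gamma\rangle\ge c\min\{\|\Gamma\|^2,\|\Gamma\|\}. \tag{16}$$

*Proof.* Let $\varphi(x)=(\cos\langle\gamma,x\rangle,\sin\langle\gamma,x\rangle)$, regarded as a square-integrable function of a standard Gaussian vector $\gamma$. Then $\langle\varphi(x),\varphi(x')\rangle=e^{-\|x-x'\|^2/2}$, and the first two derivatives of $\varphi$ are bounded by absolute constants.

Fix a smooth nondecreasing function $\omega$ that vanishes on $(-\infty,0]$ and equals $\sqrt\tau$ for $\tau\ge1$. Let $\Phi_b(x)$ be the square-integrable function
$$\tau\mapsto\omega(b-\tau)\big[\varphi(e^\tau x)-\varphi(0)\big],\qquad\tau\in\mathbb R.$$
We have
$$\|\partial_b\Phi\|^2\le C\int_0^\infty\frac{\min\{1,e^{2(b-\tau)}\}}{1+\tau}\,d\tau\le C\min\{\ell,e^{2b}\}.$$
The other bounds in Equation 14 follow from the finiteness of $\int(\omega'')^2$ and $\int_0^\infty(\omega^2+(\omega')^2)e^{-2\tau}d\tau$.

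Put $\lambda=e^b\|x-x'\|$. Direct calculation gives
$$\|\Gamma\|^2=2\int_0^\infty\omega(\tau)^2\big(1-e^{-\lambda^2e^{-2\tau}/2}\big)d\tau\asymp\log^2(1+\lambda),$$
$$\langle\Gamma,\partial_b\Gamma\rangle=\int_0^\infty\omega(\tau)^2\lambda^2e^{-2\tau}e^{-\lambda^2e^{-2\tau}/2}d\tau .$$
The first formula proves Equation 15. Restricting the second integral to the unit interval starting at $\max\{1,\log\lambda\}$ proves Equation 16.

Finally, for any $\iota>0$, compactness provides a finite-rank orthogonal projection that changes $\partial_x\Phi$ and $\partial_b\partial_x\Phi$ by at most $\iota$ on $[-T,T]\times\Omega$. It changes $\Gamma$ by at most $\iota\|x-x'\|$, and $\langle\Gamma,\partial_b\Gamma\rangle$ by at most $\iota^2\|x-x'\|^2$. Since $\|\Gamma\|\ge ce^{-T}\|x-x'\|$, a small $\iota$ preserves all the claims. □

**Lemma 5.** *Let $g:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and let $\delta>0$. There is an $L$-Lipschitz, $(8L/\delta)$-smooth function $g^\delta$ with*
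$$\max\{\inf g,\ g-L\delta\}\le g^\delta\le g.$$
*Moreover, $\nabla g^\delta(w)$ lies in the closed convex hull of the gradients of $g$ in the $\delta$-ball around $w$, even after any null set of points is excluded.*

*Proof.* With $\lambda=\delta/(4L)$, take the Lasry–Lions envelope
$$g^\delta(w)=\max_e\min_{e'}\Big\{g(w+e+e')+\frac{\|e'\|^2}{2\lambda}-\frac{\|e\|^2}{\lambda}\Big\}.$$
This envelope is $(2/\lambda)$-smooth (Lasry and Lions 1986; Attouch and Azé 1993). The Lipschitz bound is immediate. The value bounds follow by taking $e=0$ or $e'=-e$.

We may restrict to $\|e\|\le\lambda L$ and $\|e'\|\le2\lambda L$. Thus any almost-everywhere upper bound on a directional derivative of $g$ in the $\delta$-ball is inherited by $g^\delta$ at $w$. Separation of convex sets gives the last claim. □

Write models as $w=(a,y)$, where $a\in\mathbb R$ and $y$ lies in the target space of $\Phi$, padded with one extra coordinate. For a large absolute constant $C_0$, set
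$$\Lambda=C_0\sqrt\ell,\qquad\delta=\frac1{C_0^2\ell},\qquad M=1+\Lambda\sup\|\partial_b\Phi\|.$$
With $b=\min\{a,T\}$, define
$$h_z(b,x)=-b+\log\big(1+e^{2b}v_z(x)^2\big),$$
$$g_z(a,y)=M(a-T)^++\min_{x\in\Omega}\big\{h_z(b,x)+\Lambda\|y-\Phi_b(x)\|\big\}.$$
Let $f_z=g_z^\delta$ and $F=\mathbb E_zf_z$. The function $g_z$ is $(M+\Lambda)$-Lipschitz. By Lemma 5,
$$f_z\text{ is }C\ell\text{-Lipschitz and }C\ell^2\text{-smooth},\qquad f_z(0)\le1,\qquad f_z\ge-T. \tag{17}$$
Let $\hat x(w)$ be a measurable choice of minimizer of $\|y-\Phi_T(x)\|$ over $\Omega$.

**Lemma 6.** *There is an absolute $c_0>0$ such that, for large $D$ and good $G$, every $w$ with $\|\nabla F(w)\|\le c_0/\sqrt\ell$ satisfies*
$$\|y-\Phi_T(\hat x(w))\|\le1,\qquad v(\hat x(w))\le e^{-T/2}.$$

*Proof.* In this proof, $c$ and $C$ do not depend on $C_0$. By Lemma 5, it suffices to study gradients of $g_z$ at points $(a',y')$ within $\delta$ of $w$. Write $b'=\min\{a',T\}$, and let $x$ be a minimizer defining $g_z(a',y')$. Outside a null set, the gradient $(p_a,p_y)$ satisfies
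$$p_y=\Lambda\frac{y'-\Phi_{b'}(x)}{\|y'-\Phi_{b'}(x)\|},\qquad p_a\ge\frac{q-1}{q+1}-\langle p_y,\partial_b\Phi_{b'}(x)\rangle, \tag{18}$$
where $q=e^{2b'}v_z(x)^2$. Equality holds when $a'<T$, and $p_a=M$ when $a'>T$.

If $a>T+\delta$, all these gradients have $p_a\ge1$. If $a\le-T+1$, Equation 14 gives $p_a\le-1/4$. We may therefore assume $-T+1<a\le T+\delta$.

Let $\Phi_b(x_0)$ be a nearest point of $\Phi_b(\Omega)$ to $y$, at distance $\rho$. Replacing $(b,y)$ by $(b',y')$ changes any residual $y-\Phi_b(x)$ by at most $\eta=C\delta\sqrt\ell$. Here $\delta\le\eta$ and $\Lambda\eta\le C/C_0$. By Lemma 1 and Equation 15,
$$|h_z(b',x)-h_z(b',x_0)|\le2\log(1+2e^{b'}\|x-x_0\|)\le C\|\Phi_{b'}(x)-\Phi_{b'}(x_0)\|.$$
Comparing $x$ with $x_0$ in the minimum and using the triangle inequality gives
$$\rho\le\|y-\Phi_b(x)\|\le(1+C/\Lambda)\rho+3\eta. \tag{19}$$
We distinguish three cases. A small absolute constant $\rho_0$ is chosen first, and $C_0$ is chosen afterwards.

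*Case 1: $\rho>\rho_0$.* Consider any finite convex combination of the gradients above, allowing $z$ to vary. Write $\mathsf E$ for the corresponding average, and suppose $\|\mathsf Ep_y\|\le1$. We show that $\mathsf Ep_a\ge1$.

Put $e_x=y-\Phi_b(x)$. Equations 18 and 19 give $\|p_y-\Lambda e_x/\rho\|\le C$, so $\|\mathsf Ee_x\|\le C\rho/\Lambda$. Let $\Gamma$ be the chord between two independent draws of $x$. Then
$$\|\Gamma\|\le4\rho,\qquad\mathsf E\|\Gamma\|^2=2\mathsf E\|e_x\|^2-2\|\mathsf Ee_x\|^2\ge\rho^2 .$$
Also $\mathsf E\langle\Gamma,\partial_b\Gamma\rangle=-2\mathsf E\langle e_x-\mathsf Ee_x,\partial_b\Phi_b(x)\rangle$. Equations 14, 16 and 18 now yield
$$\mathsf Ep_a\ge\frac{\Lambda}{2\rho}\mathsf E\langle\Gamma,\partial_b\Gamma\rangle-C\sqrt\ell\ge\frac{c\Lambda\rho}{1+4\rho}-C\sqrt\ell\ge1.$$
Every such convex combination has norm at least one. Hence $\|\nabla F(w)\|\ge1$.

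*Case 2: $6\eta<\rho\le\rho_0$.* Equations 15 and 19 give $e^b\|x-x_0\|\le C\rho$. Let $e_0=y-\Phi_b(x_0)$. First-order optimality of $x_0$ on the convex set $\Omega$, followed by Taylor's theorem, gives
$$\langle e_0,\Phi_b(x)-\Phi_b(x_0)\rangle\le C\rho^3\le\rho^2/2.$$
Thus $\langle e_0,y'-\Phi_{b'}(x)\rangle\ge\rho^2/4$, while $\|y'-\Phi_{b'}(x)\|\le3\rho$. Every gradient has $\langle p_y,e_0/\rho\rangle\ge\Lambda/12$. Again $\|\nabla F(w)\|\ge1$.

*Case 3: $\rho\le6\eta$.* Now $e^b\|x-x_0\|\le C\eta$. Apply Lemma 2 at $x_0$. Examples violating Equation 9 contribute $o(1)$ to $\nabla F(w)$, so consider only the others. With $\theta=e^bv(x_0)$, they satisfy
$$|e^{b-b'}\sqrt q-\theta|\le C\eta+o(1).$$
By Equations 14 and 18,
$$p_a+\langle p_y,\partial_b\Phi_b(x_0)\rangle\ge\frac{q-1}{q+1}-C\Lambda\eta.$$
When $a'<T$, the left side is also at most $\frac{q-1}{q+1}+C\Lambda\eta$. It is therefore at least $1/4$ if $\theta\ge2$, and at most $-1/4$ if $\theta\le1/2$ and $a<T-\delta$. The direction $(1,\partial_b\Phi_b(x_0))$ has norm at most $C\sqrt\ell$. Both situations give $\|\nabla F(w)\|\ge c/\sqrt\ell$.

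If $1/2<\theta<2$, take $\vartheta$ from Lemma 2 and put $x_1=x_0+\vartheta$. The vector $\tau=\partial_x\Phi_b(x_0)\vartheta$ has norm at most $C$. Equation 14 and first-order optimality of $x$ give
$$\begin{aligned}\langle p_y,\tau\rangle&\le\langle p_y,\partial_x\Phi_{b'}(x)(x_1-x)\rangle+C\Lambda\eta\\&\le\frac{e^{2b'}\langle\nabla v_z^2(x),x_1-x\rangle}{1+q}+C\Lambda\eta.\end{aligned}$$
Here $q\le5$ and $\|\nabla v_z^2(x)\|\le4v_z(x)\le Ce^{-b}$. Lemmas 1 and 2 imply
$$e^{2b}\langle\nabla v_z^2(x),x_1-x\rangle\le-\theta^2/6+C\eta+o(1).$$
Hence $\langle p_y,\tau\rangle\le-c$, and $\|\nabla F(w)\|\ge c$.

For small $c_0$, the only remaining possibility is $\rho\le6\eta$, $\theta\le1/2$ and $|a-T|\le\delta$. Then both $\Phi_T(x_0)$ and $\Phi_T(\hat x(w))$ lie within $7\eta\le1$ of $y$. By Equation 15 and the 2-Lipschitz property of $v$, we get $v(\hat x(w))\le Ce^{-T}\le e^{-T/2}$. □

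### Stability Analysis

*Proof of Theorem 2.* For a large absolute constant $C_1$ and a small absolute constant $c_1$, set
$$p=\frac{C_1\epsilon^2\ell^3}{\sigma^2},\qquad T_*=\frac{c_1\Delta\beta}{\epsilon^2\ell^3}\,p^{(k-1)/2},\qquad J=\Big\lfloor\frac{T_*}{200\ell}\Big\rfloor,\qquad H=\lceil100e^\ell\rceil.$$
If the constant in Equation 2 is small enough, then $p\le1$ and $J$ exceeds any prescribed absolute constant. Moreover $H\ge100(n+J)$, $T\le T_*$ and $\log T\le\ell\le T$. Substitution gives
$$J/p\ge c\,m_k/\ell^7. \tag{20}$$

**The hard distributions.** Put
$$\alpha=\frac{\Delta}{4T},\qquad\nu=\frac{c_0\alpha}{\epsilon\sqrt\ell}.$$
Given $G$, draw $z$ from Equation 8 and an independent $I\sim\mathrm{Bernoulli}(p)$. Let $\mathcal D_G$ be the law of the loss
$$w\mapsto\frac{\alpha I}p\,f_z(w/\nu).$$

Consider any distribution with mass at most $2p$ on nonzero losses of this form and the rest on the zero loss. By Equation 17:

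- Its initial risk gap is at most $2\alpha(T+1)\le\Delta$.
- Its gradient has second moment at most $C\epsilon^2\ell^3/p\le\sigma^2$.
- Its risk has smoothness at most $C\ell^2\alpha/\nu^2\le C\ell^3\epsilon^2T/\Delta$.
- Its mean-squared smoothness constant is at most $C\ell^3\epsilon^2T/(\Delta\sqrt p)$.

By the choice of $T_*$, every such distribution belongs to $\mathcal C_k$. In particular, $\mathcal D_G\in\mathcal C_k$ for every $G$. Its risk is $R(w)=\alpha F(w/\nu)$, so $\|\nabla R(w)\|\le\epsilon$ is exactly the hypothesis of Lemma 6 at $w/\nu$.

**The test losses.** For fixed $G$ and $z$, define
$$t_z(x)=\log\max\{1,e^T\|r_z(x)-r(x)\|\}\in[0,T+1].$$
By Lemma 1 and Equation 15, there is an absolute constant $C_2$ with
$$|t_z(x)-t_z(x')|\le C_2\|\Phi_T(x)-\Phi_T(x')\|.$$
Let $\psi_z$ be obtained from Lemma 5, with radius one, applied to
$$(a,y)\mapsto\max_{x\in\Omega}\big(t_z(x)-2C_2\|y-\Phi_T(x)\|\big)^+.$$
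Since $\|\Phi_T(x)-\Phi_T(\hat x(w))\|\le2\|y-\Phi_T(x)\|$, we have
$$0\le\psi_z(w)\le t_z(\hat x(w)),\qquad\psi_z(w)\ge t_z(\hat x(w))-C\big(1+\|y-\Phi_T(\hat x(w))\|\big). \tag{21}$$
The function $\alpha\psi_z(\cdot/\nu)$ takes values in $[0,\Delta]$ and has smoothness at most $C\alpha/\nu^2\le\beta$. It is thus a test loss.

**Comparing neighboring samples.** Draw $G$, then $S\sim\mathcal D_G^n$, and let $w=A(S)/\nu$. Given the indicators $I_i$, the point $\hat x(w)$ is computed only from those $z_i$ with $I_i=1$. By accuracy and Lemmas 3 and 6, with probability at least $1/2-o(1)$, at least $J$ of these examples have $t_{z_i}(\hat x(w))\ge T/2$, and $y$ is within distance one of $\Phi_T(\hat x(w))$. Equation 21 then gives $\psi_{z_i}(w)\ge T/3$ for each of them. Therefore
$$\sum_i\mathbb E[I_i\psi_{z_i}(w)]\ge JT/6-o(1).$$

Let $w^{(i)}$ be the corresponding output when the $i$-th loss is replaced by zero. Given $G$, it is independent of $(I_i,z_i)$. By Lemma 2 and Equation 21,
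$$\mathbb E[I_i\psi_{z_i}(w^{(i)})]=o(1).$$
Applying Definition 1 conditionally on $G$ and all $(I_j,z_j)$ gives
$$\mathbb E\big[I_i\big(\psi_{z_i}(w)-\psi_{z_i}(w^{(i)})\big)\big]\le p\,\epsilon_{stab}/\alpha.$$
Sum over $i$ and fix $D$ sufficiently large. This choice does not depend on $A$. We obtain
$$\epsilon_{stab}\ge\frac{\alpha JT}{8np}=\frac{\Delta J}{32np}. \tag{22}$$
Equation 20 completes the proof. □

## Extensions

This section treats optimization error measured on the training sample, and losses that are individually smooth.

### Empirical Optimization Error

Let $\epsilon_{opt}$ be the supremum of $\mathbb E_A\|\nabla R_S(A(S))\|$ over samples whose empirical distribution belongs to $\mathcal C_k$. Applying Theorem 1 to the empirical distribution gives $\epsilon_{opt}\le\epsilon/4$ with $\epsilon_{stab}\le C\Delta m_k/n$. This tradeoff is also optimal up to logarithms.

**Theorem 3.** *Assume Equation 2 and $n\ge m_k^4$. In the dimension of Theorem 2, every algorithm with $\epsilon_{opt}\le\epsilon/4$ satisfies Equation 3.*

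*Proof.* Fix $G$. For a loss $f$ from $\mathcal D_G$, define
$$\phi_f(w)=\frac{\langle\nabla f(w),\nabla R(w)\rangle}{\epsilon\max\{\epsilon,\|\nabla R(w)\|\}}.$$
Its population mean is at least $\mathbf 1\{\|\nabla R(w)\|>\epsilon\}$. Its sample mean is at most $\|\nabla R_S(w)\|/\epsilon$. By Equation 17, as a function of $w/\nu$ it is bounded by $U$ and is $U$-Lipschitz, where $U=C\ell^4/p$.

Lemma 5 approximates it from below to within $1/32$, with smoothness $CU^2$ in $w/\nu$. After adding $U$ and multiplying by $c\alpha/U^2$, the approximation is a test loss. Replacing each example by an independent copy shows that the expected population mean of $\phi_f(A(S))$ exceeds its expected sample mean by at most $1/32+CU^2\epsilon_{stab}/\alpha$.

The empirical distribution belongs to $\mathcal C_k$ whenever $\sum_iI_i\le2pn$. By Chebyshev's inequality, this fails with probability at most $1/(pn)$. Hence
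$$\Pr(\|\nabla R(A(S))\|>\epsilon)\le\frac14+\frac U{pn}+\frac1{32}+\frac{CU^2\epsilon_{stab}}\alpha.$$
Both $1/p$ and $T$ are at most $m_k/\ell^3$, so $U/(pn)\le C/m_k^2\le1/32$.

If $\epsilon_{stab}\le c\alpha/U^2$, the algorithm is therefore $\epsilon$-accurate on every $\mathcal D_G$. This is all that the proof of Theorem 2 uses. Otherwise,
$$\epsilon_{stab}>c\alpha/U^2\ge c\Delta/m_k^3\ge c\Delta m_k/n. \qquad\square$$

### Individually Smooth Losses

The analysis of Li et al. (2017) assumes that every loss is convex, smooth and Lipschitz. If only convexity is dropped, the sample size must grow nearly linearly in $\Delta\beta/\epsilon^2$, even when the gradient noise barely exceeds $\epsilon$.

**Theorem 4.** *Let $m_0=\Delta\beta/\epsilon^2$ exceed a sufficiently large constant. In a suitable finite dimension, $\epsilon$-accuracy requires $c\,m_0/\log^4m_0$ examples for distributions with $R(0)-\inf R\le\Delta$ whose losses are all $\beta$-smooth and $C\epsilon\log^{3/2}m_0$-Lipschitz.*

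*Proof.* Take $n=\lfloor c'm_0/\log^4m_0\rfloor$, so that $\ell\asymp\log m_0$. Repeat the proof of Theorem 2 with $p=1$ and $T_*=c_1m_0/\ell^3$. Equation 17 gives the stated properties of the losses, and $J\ge cm_0/\ell^4$. For small $c'$, Equation 22 contradicts $\epsilon_{stab}\le\Delta$. □

**Remark 2.** Theorem 4 matches single-pass SGD up to logarithms at this noise level. For individually smooth losses with constant noise, our results leave a gap between $\epsilon^{-2}$ and $\epsilon^{-3}$.

## Related Work

Bousquet and Elisseeff (2002) introduced uniform stability, and Hardt, Recht, and Singer (2016) analyzed it for SGD. Li et al. (2017) proposed random shrinkage to improve its tradeoff with optimization error. For convex losses, Chen, Jin, and Yu (2018) derived lower bounds on this tradeoff from minimax risk, and Attia and Koren (2022) designed stable accelerated methods. Lei (2023) proved stability-based bounds on population gradients for nonconvex losses. Stabilization by subsampling appears in Shalev-Shwartz et al. (2010). Dagan and Feldman (2020) improved on it polynomially for agnostic classification. Theorem 2 excludes such an improvement for nonconvex stationarity.

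The closest results concern the complexity of making the gradient small. Foster et al. (2019) distinguished sample complexity from oracle complexity and determined both, up to logarithms, for convex objectives. Arjevani et al. (2023) proved the $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds for stochastic gradient queries. Their bounds have no logarithmic loss and use polynomial dimension, but they count every query. Corollary 1 counts only examples, at the price of logarithms and a far larger dimension.

Several ideas in the proof come from earlier work:

- Making an example informative with probability $p$ follows Arjevani et al. (2023).
- Equation 12 is a Gaussian form of the fingerprinting argument (Dwork et al. 2015), which Attias et al. (2024) used to prove memorization in convex learning.
- Disabling identified examples one after another comes from adaptive data analysis (Hardt and Ullman 2014; Steinke and Ullman 2015). There the adversary chooses queries interactively. Here all stages are revealed in advance, which is why Equation 8 is needed.
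- The isometries $W_{z,t}$ are modeled on gentle measurement of product states (Aaronson and Rothblum 2019).
- The square-root weights in Lemma 4 follow Bourgain's (1986) embedding of trees.

## Conclusion

This paper determines the tradeoff between stationarity and uniform stability, up to logarithmic factors, for smooth nonconvex risks under bounded variance and under mean-squared smoothness. In the dimension-free worst case, no way of reweighting or revisiting examples improves polynomially on one pass over a random subsample. The same argument shows that single-pass methods use a nearly optimal number of examples among all learning algorithms. It remains open whether the lower bounds hold in polynomial dimension, and what the exact rate is for individually smooth losses with constant noise.
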